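# How Much Can Differential Obliviousness Save in Graph Property Testing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beimel, Nissim, and Zaheri [APPROX/RANDOM '19] studied graph property testers whose sequence of probes is differentially private. For connectivity in the incidence lists model, they showed that this relaxation of full obliviousness can give at most a quadratic saving. We ask for the largest saving over *all* graph properties in this model, and determine it for edge privacy.

For every fixed $\varepsilon>0$, and degree bounds from $100\ln n$ to polylogarithmic, the largest saving is a factor of
$$e^{\sqrt{2\varepsilon\ln n}},$$
up to polylogarithmic factors. We show that every differentially oblivious tester, with one- or two-sided error, can be made perfectly oblivious at this cost in probes. We also give a property that requires $\Omega(n)$ fully oblivious probes, but only $n e^{-\sqrt{2\varepsilon\ln n}}\operatorname{polylog} n$ differentially oblivious ones. The result holds for all $\delta\le n^{-1-\Omega(1)}$, including $\delta=0$, and fails for $\delta=\operatorname{polylog}(n)/n$.

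## 1 Introduction

A client who stores an encrypted graph on a server still reveals which incidence lists it reads. This is especially damaging for sublinear graph algorithms, which typically read a vertex and then one of its neighbors, thereby exposing an edge. Full obliviousness [GO96] removes the leak by making the access pattern independent of the input. However, an algorithm that cannot afford to preprocess the whole graph is then essentially limited to reading random vertices.

### 1.1 Differential Obliviousness and Pointer Following

Differential obliviousness, due to Chan et al. [CCMS19], only asks that the access pattern be differentially private [DMNS06]. It therefore permits some adaptivity. Beimel, Nissim, and Zaheri [BNZ19] showed that it does not permit following pointers freely. Connectivity can be tested with $O(1)$ adaptive probes [GR02], but needs $\Omega(\sqrt n)$ differentially oblivious ones.

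Their bound leaves room for a quadratic saving over full obliviousness. To our knowledge, no property in the incidence lists model was known to admit a superconstant saving, and no polynomial saving had been ruled out in general.

### 1.2 This Work: The Largest Possible Saving

We call two graphs neighbors if they differ in one edge, as in [NRS07]. The lower bound of [BNZ19] applies to this notion, since the graphs in its proof differ in four edges.

**Theorem 1.1.** *Fix $\varepsilon,\eta>0$ and $C>1$. Let $100\ln n\le d\le\ln^C n$ and $0\le\delta\le n^{-1-\eta}$. For a property of $n$-vertex graphs of degree at most $d$ and a distance parameter, consider the ratio of the perfectly oblivious probe complexity to the $(\varepsilon,\delta)$-differentially oblivious probe complexity. The maximum of this ratio is*
$$e^{\sqrt{2\varepsilon\ln n}}\cdot(\ln n)^{\pm O(1)}.$$

**A separation.** Each probed neighbor of a vertex may raise the probability of probing it by a factor $e^\varepsilon$. In a clique these factors compound. Starting from sampling rate $e^{-\varepsilon w}$, a tester collects $w$ vertices of a given clique with probability about $e^{-\varepsilon w^2/2}$, and it may then read the rest. This happens somewhere in the graph when $\varepsilon w^2/2\approx\ln n$, that is, when $\varepsilon w\approx\sqrt{2\varepsilon\ln n}$. Section 3 turns this into a tester with constant distance parameter.

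**A matching simulation.** Section 4 shows that below this rate no differentially oblivious tester probes a connected set of more than $w$ vertices, except with small probability. Section 5 simulates such a tester from random samples. Rejection sampling alone would cost $e^{2\varepsilon w}$, the square of the correct factor. We use it only while the connected sets are small, and handle the remaining probes by importance weighting.

**Constant degree and node privacy.** For small enough $\delta$, the saving is $O(1)$ when $d$ is constant, and $O(d)$ under node privacy (Section 5.1).

All of our bounds count probes. The simulation is not computationally efficient.

### 1.3 Background Work

The closest work is [BNZ19], which extends a lower bound of Raskhodnikova and Smith [RS06] for non-adaptive testers. Our Lemma 4.1 develops its idea that privacy limits a tester's preference for neighbors of probed vertices. Random relabeling is standard; see [GT03]. For arrays, differential obliviousness saves nothing asymptotically [PY19]. For priority queues in the balls-and-bins model, it saves a doubly logarithmic factor [GHL26].

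Dwork and Tankala [DT25] and Fichtenberger et al. [FGMS26] construct graph testers whose *output* is private. They use the secrecy of the sample, which our adversary sees. General simulations of testers by random samples [FLV15, DGL21] apply to testers with very few queries, whereas ours may make $n^{1-o(1)}$.

Our tester combines nucleation, as in bootstrap percolation [AL88], with the Horvitz–Thompson estimator [HT52]. Our simulation bounds a variance by the overlap of two independent runs, as in second moment arguments for spread measures [MNSZ22].

## 2 Definitions

### 2.1 Model of Computation

Graphs have vertex set $[n]$ and maximum degree at most $d$, where $2\le d\le\ln^C n$. A *probe* of $v$ returns the set of neighbors of $v$, as in the lower bound of [BNZ19]. Counting individual list entries instead changes our bounds by at most a factor $d$.

A *property* is a set of graphs closed under isomorphism. A graph is *$\gamma$-far* from it if at least $\gamma dn$ list entries must change to obtain a member. A *$\gamma$-tester* accepts members, and rejects $\gamma$-far graphs, with probability at least $3/4$. Its probe complexity is the worst-case number of probes.

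Throughout, $n$ is large, and asymptotic notation may depend on the constants $\varepsilon,\eta,C$. We set
$$w=\left\lceil\sqrt{2\ln n/\varepsilon}\right\rceil,\qquad\text{so that}\qquad \varepsilon(w-1)^2/2\le\ln n\le\varepsilon w^2/2 .$$
Thus $e^{\varepsilon w}=\Theta(e^{\sqrt{2\varepsilon\ln n}})$. Note that $e^{\Omega(w)}$ exceeds every polylogarithm, while $(\operatorname{polylog} n)^w=n^{o(1)}$.

A vertex lies in at most $d^{2(s-1)}$ connected sets of size $s$, since such a set is determined by a walk around a spanning tree.

### 2.2 Oblivious Testers

Let $\mathsf{Access}(G)$ denote the sequence of probes on input $G$.

**Definition 2.1.** A tester is *$(\varepsilon,\delta)$-differentially oblivious* if, for all $G,G'$ differing in one edge and all sets $E$,
$$\Pr[\mathsf{Access}(G)\in E]\le e^\varepsilon\Pr[\mathsf{Access}(G')\in E]+\delta .$$
It is *$\delta$-statistically oblivious* if $\mathsf{Access}(G)$ and $\mathsf{Access}(G')$ have statistical distance at most $\delta$ for *all* $G,G'$. It is *perfectly oblivious* if this holds with $\delta=0$.

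Letting the adversary also watch the working memory changes no probe complexity, since that memory can be hidden by padded linear scans.

### 2.3 Traces

We put a tester with at most $q\le n$ probes in *normal form* as follows. Delete repeated probes, pad to exactly $q$ probes using the smallest unprobed labels, and run the result on a uniformly random relabeling of the input. The first two steps post-process the access pattern, and relabeling maps neighbors to neighbors. Hence correctness and all the guarantees of Definition 2.1 are preserved.

The resulting sequence of $q$ distinct vertices of $G$ is the *trace*. Let $\mu_G(\sigma)$ be the probability that the trace begins with $\sigma$. In a pair $(\sigma,a)$ we always assume $|\sigma|<q$ and $a\notin\sigma$. We write $\sigma a$ for the extended sequence, and $j(\sigma,a)$ for the number of neighbors of $a$ in $\sigma$.

**Lemma 2.2.** *A tester in normal form has the following two properties.*

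1. *(Locality.) The values $\mu_G(\sigma)$ and $\mu_G(\sigma a)$ depend on $G$ only through the lists of the vertices in $\sigma$. For $|\sigma|=q$, so does the probability of having trace $\sigma$ and rejecting.*
2. *(Symmetry.) If $j(\sigma,a)=j(\sigma,a')=0$, then $\mu_G(\sigma a)=\mu_G(\sigma a')$. If also $q(d+1)\le n/2$, then $\mu_G(\sigma a)\le2\mu_G(\sigma)/n$.*

The proof is in Appendix A.1.

## 3 A Tester That Beats Full Obliviousness

In this section $d\ge100\ln n$. Put
$$b=d+1,\qquad L=\lfloor n/b\rfloor,\qquad R=3w,\qquad N=\binom{b-R}{2}=\left(\tfrac12-o(1)\right)b^2 .$$
A *block* is a graph on $b$ vertices in which $R$ *core* vertices are adjacent to all the others. The remaining $N$ pairs are *free*, so a block is described by a string in $\{0,1\}^N$.

Let $\alpha=1/2000$. By the Gilbert–Varshamov bound, some binary linear code of length $N$ has distance greater than $\alpha N$ and codimension at most $H_2(\alpha)N+1\le N/100$. Let $\mathcal C$ be its dual. Then $|\mathcal C|\le2^{N/100}$, and a uniform element of $\mathcal C$ is uniform on any set of at most $\alpha N$ coordinates.

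A graph is *legal* if it is isomorphic to a block described by an element of $\mathcal C$. The property $\mathcal P$ consists of the disjoint unions of $L$ legal graphs and $n-Lb$ isolated vertices.

**Our Algorithm.** The tester samples in rounds, favoring vertices with many probed neighbors. The early rounds cap the sampling probability, so that *not* probing a vertex also reveals little. The last round completes those blocks whose core has been read. Let
$$p=e^{-\varepsilon w}\ln^4n,\qquad \theta=\frac{1-e^{-\varepsilon/2}}{R},\qquad Q=100\,b(R+1)pn,$$
$$r_t(j)=\min\{\theta,\,pe^{\varepsilon j}\}\quad(1\le t\le R),\qquad r_{R+1}(j)=\frac{pe^{\varepsilon j/2}}{1+pe^{\varepsilon j/2}} .$$

> **Algorithm Cascade**
>
> 1. Let $A\gets\emptyset$.
> 2. For $t=1,\dots,R+1$:
>    - (a) Select each $v\notin A$ independently with probability $r_t(j)$, where $j$ is the number of neighbors of $v$ in $A$.
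>    - (b) If more than $Q$ vertices have been selected in total, halt and reject.
>    - (c) Probe the newly selected vertices in increasing order and add them to $A$.
> 3. Let $Y=\sum_F1/\pi(F)$, summed over the legal components $F$ of $G$ contained in $A$.
> 4. Accept iff $Y\ge31L/32$.

Here $\pi(F)$ is the probability that Step 2, run on $F$ alone with the same rates and without (b), probes all of $F$. Steps 2(a) and 3 use only the lists of vertices in $A$.

**Theorem 3.1.** *Algorithm Cascade is an $(\varepsilon,0)$-differentially oblivious $\frac1{16}$-tester for $\mathcal P$. It makes $O\big(d\ln^5n\cdot ne^{-\sqrt{2\varepsilon\ln n}}\big)$ probes.*

The proof is in Appendix A.2. We now show that full obliviousness allows no comparable tester.

**Theorem 3.2.** *Every $\frac13$-statistically oblivious $\frac1{16}$-tester for $\mathcal P$ makes $\Omega(n)$ probes.*

*Proof.* Fix $L$ disjoint sets of $b$ vertices, place a block on each, and leave the other vertices isolated. In the distribution $\mathcal D_1$ the blocks are described by independent uniform elements of $\mathcal C$. In $\mathcal D_0$ they are described by independent uniform strings. Clearly $\mathcal D_1$ is supported on $\mathcal P$.

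We first show that $G\sim\mathcal D_0$ is far from $\mathcal P$. Fix $G'\in\mathcal P$. By Hoeffding's inequality, $G$ and $G'$ disagree on at most $NL/4$ of the $NL$ free pairs with probability at most $e^{-NL/8}$. Moreover,
$$|\mathcal P|\le n!\,2^{NL/100}\qquad\text{and}\qquad n\ln n\le nb/100\le NL/40.$$
By a union bound, with probability $1-o(1)$ the graph $G$ differs from every member of $\mathcal P$ in more than $NL/4>dn/16$ edges, and hence in at least that many list entries. So the tester's rejection probabilities under $\mathcal D_0$ and $\mathcal D_1$ differ by at least $1/2-o(1)$.

Suppose the tester is in normal form with $q\le4^{-3/\alpha}n$. Call a trace *sparse* if it contains at most $\alpha N/b$ vertices of each block. The lists of a sparse trace reveal at most $\alpha N$ free pairs per block, so they have the same distribution under $\mathcal D_0$ and $\mathcal D_1$. By locality, sparse traces contribute equally to the two rejection probabilities.

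On the empty graph the trace is uniform, by symmetry. Since $\alpha N/b\ge\alpha b/3$, it fails to be sparse with probability at most
$$n2^b(q/n)^{\alpha b/3}\le n2^{-b}=o(1).$$
On every graph this probability is therefore at most $1/3+o(1)$. The two rejection probabilities thus differ by at most $1/3+o(1)$, a contradiction. ∎

**Remark 3.3.** The output of Cascade can be protected too. For a fixed access pattern, changing an edge changes $Y$ by at most $2n/2^w$ (Claim A.2). Add Laplace noise of scale $2n/2^{w/2}=o(L)$ to $Y$. This preserves correctness and makes the access pattern and output jointly $(\varepsilon+2^{-w/2},0)$-differentially private.

**Remark 3.4.** The range of $\delta$ in Theorem 1.1 is nearly the largest possible. One can test $\mathcal P$ with $O(d^2)$ probes by reading the radius-2 balls around $O(1)$ random vertices and estimating the fraction of vertices in legal components. A changed edge affects these balls with probability $O(d^2/n)$. So for $\delta=O(d^2/n)$ the saving can be $\Omega(n/d^2)$.

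## 4 Limits on Following Pointers

Fix an $(\varepsilon,\delta)$-differentially oblivious tester in normal form with $q(d+1)\le n/2$. We first bound how much it can favor a vertex, given the past. Write $x_+=\max\{x,0\}$.

**Lemma 4.1.** *For every $G$ and $J$,*
$$\sum_{(\sigma,a):\ j(\sigma,a)\le J}\Big(\mu_G(\sigma a)-\frac{2e^{2\varepsilon j(\sigma,a)}}{n}\,\mu_G(\sigma)\Big)_+\ \le\ 2nd\,e^{2\varepsilon J}\delta .$$

*Proof.* Fix $a$, with neighbors $v_1,\dots,v_k$. Let $G_0=G$, and obtain $G_i$ from $G_{i-1}$ by deleting $\{a,v_i\}$. Define
$$x_i(\sigma)=\big(\mu_{G_{i-1}}(\sigma a)-e^\varepsilon\mu_{G_i}(\sigma a)\big)_+,\qquad x_i'(\sigma)=\big(\mu_{G_i}(\sigma)-e^\varepsilon\mu_{G_{i-1}}(\sigma)\big)_+ .$$
The events "the trace begins with $\sigma a$" are disjoint for distinct $\sigma$, so privacy gives $\sum_\sigma x_i(\sigma)\le\delta$. Treating each length of $\sigma$ separately gives $\sum_\sigma x_i'(\sigma)\le q\delta$.

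Fix $\sigma$ and let $j=j(\sigma,a)$. By locality, only the $j$ deletions with $v_i\in\sigma$ can change $\mu(\sigma)$ or $\mu(\sigma a)$. Hence
$$\mu_G(\sigma a)\le e^{\varepsilon j}\Big(\mu_{G_k}(\sigma a)+\sum_ix_i(\sigma)\Big),\qquad \mu_{G_k}(\sigma)\le e^{\varepsilon j}\Big(\mu_G(\sigma)+\sum_ix_i'(\sigma)\Big).$$
Since $a$ is isolated in $G_k$, symmetry gives $\mu_{G_k}(\sigma a)\le2\mu_{G_k}(\sigma)/n$. Combining the three inequalities, the term of $(\sigma,a)$ is at most
$$e^{2\varepsilon J}\sum_i\big(x_i(\sigma)+2x'_i(\sigma)/n\big).$$
The sum over $\sigma$ is at most $2de^{2\varepsilon J}\delta$. Summing over $a$ completes the proof. ∎

The exponent in Lemma 4.1 is $2\varepsilon j$ because a conditional probability has both a numerator and a denominator. For unconditional probabilities the factor 2 can be removed. For the rest of this section assume
$$\delta\le n^{-1-\eta}\qquad\text{and}\qquad \lambda:=\frac qn\le\frac{e^{-\varepsilon w}}{d^4\ln^2n}. \tag{1}$$

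A set $W$ is *closed* in a sequence if all of its vertices appear, and none is preceded by a neighbor outside $W$. Let $f_s$ be the maximum, over graphs $G$ and sets $W$ of size $s$, of the probability that $W$ is closed in the trace on $G$.

**Lemma 4.2.** *Let $\delta'=2w^2e^{\varepsilon w}\delta$. For $s\le w$,*
$$f_s\le\Big(\frac{2w}{d^4\ln^2n}\Big)^s e^{\varepsilon s^2/2-\varepsilon ws}+\delta' .$$

*Proof.* Fix $G$, $W$, and $a\in W$. Let $E$ be the set of traces in which $W$ is closed with respect to $G$ and $a$ is the last vertex of $W$. Obtain $G'$ by deleting the at most $s-1$ edges between $a$ and $W$. Applying privacy to each deletion,
$$\Pr_G[E]\le e^{\varepsilon(s-1)}\big(\Pr_{G'}[E]+s\delta\big).$$

In a trace from $E$, the set $W\setminus\{a\}$ is closed with respect to $G'$. This event is determined when the last vertex of $W\setminus\{a\}$ is probed. At one of at most $q$ later steps, $a$ is probed while it has no probed neighbor in $G'$. By symmetry, $\Pr_{G'}[E]\le f_{s-1}\cdot2\lambda$. Summing over $a$,
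$$f_s\le we^{\varepsilon(s-1)}(2\lambda f_{s-1}+w\delta),\qquad f_0=1 .$$
By (1), $2\lambda we^{\varepsilon w}\le1/2$. Induction now gives $f_s\le(2\lambda w)^se^{\varepsilon s(s-1)/2}+\delta'$, and the lemma follows from (1). ∎

The *clusters* of a sequence are the connected components of the subgraph of $G$ that it induces. Each cluster of a prefix is closed in the whole sequence.

**Lemma 4.3.** *For every $G$, with probability $1-o(1)$ all clusters of the trace have size at most $w$.*

*Proof.* Consider the first probe $a$ that creates a larger cluster. It joins earlier clusters, each of size at most $w$, whose total size is at least $w$. Choose some of these with total size between $w$ and $2w-1$. Their union is closed, and together with $a$ it is connected. The first $w$ vertices of the union also form a closed set $W$.

Thus $W$ is a subset of a connected set of size at most $2w$. The number of candidates for $W$ is at most $\sum_{s\le2w}nd^{2(s-1)}2^s\le n(4d^4)^w$. By Lemma 4.2, one of them is closed with probability at most
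$$\Big(\frac{8w}{\ln^2n}\Big)^w\,ne^{-\varepsilon w^2/2}+n(4d^4)^w\delta'\ \le\ o(1)+n^{1+o(1)}\delta\ =\ o(1).\qquad∎$$

## 5 Making a Tester Perfectly Oblivious

**Theorem 5.1.** *Let $\delta\le n^{-1-\eta}$. If a property has an $(\varepsilon,\delta)$-differentially oblivious $\gamma$-tester with $q$ probes, then it has a perfectly oblivious $\gamma$-tester with*
$$O\big(d^4\ln^2n\cdot e^{\sqrt{2\varepsilon\ln n}}\cdot q\big)$$
*probes. One-sided error is preserved.*

Theorems 3.1, 3.2, and 5.1 together imply Theorem 1.1. If $q$ violates (1), reading the entire graph meets the bound of Theorem 5.1. We therefore assume (1) and put the tester in normal form.

**Intuition.** A probe that creates a cluster of size at most $w/2$ is favored by at most about $e^{\varepsilon w}$, so rejection sampling can supply it. For the remaining probes we draw separate samples, one for each cluster size. We then sum, with compensating weights, over all executions whose remaining probes happen to lie in these samples. This gives an unbiased estimate of the rejection probability, up to the small errors from truncation. Its variance is small because two independent executions rarely share such a probe.

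**Runs.** Let $s(\sigma,a)$ be the size of the cluster of $a$ in $\sigma a$. For $\mu_G(\sigma)>0$ define
$$\kappa(a\mid\sigma)=\min\Big\{\frac{\mu_G(\sigma a)}{\mu_G(\sigma)},\ \frac{2e^{2\varepsilon j(\sigma,a)}}n\Big\}\qquad\text{if }a\notin\sigma\text{ and }s(\sigma,a)\le w,$$
and $\kappa(a\mid\sigma)=0$ otherwise. Call $a\notin\sigma$ *light* if $s(\sigma,a)\le w/2$, and *heavy* otherwise. All of this is determined by the lists of $\sigma$. Set
$$K=4e^{\varepsilon w},\qquad T=\lceil100Kq\rceil,\qquad\rho=T/n,\qquad M=\lceil\ln n\rceil .$$
By (1), $\rho\le1$.

Given $U=(u_1,\dots,u_T)\in[n]^T$, a *run* starts from the empty sequence $\sigma$. At each time $i\le T$ it makes exactly one of the following moves:

- if $u_i$ is light, append $u_i$ with probability $n\kappa(u_i\mid\sigma)/K$;
- for each heavy $a$, append $a$ with probability $\kappa(a\mid\sigma)/K$;
- fail with probability $\big(1-\sum_a\kappa(a\mid\sigma)\big)/K$;
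- otherwise, do nothing.

The first probability is at most $1/2$, since a light vertex has $j\le w/2$. The next two kinds total at most $1/K$, so the process is well defined. It stops when it fails or when $|\sigma|=q$.

If a run $\omega$ reaches a sequence $\sigma$ of length $q$, let $y(\omega)$ be the tester's rejection probability conditioned on trace $\sigma$. Otherwise let $y(\omega)=0$. Let $X(\omega)\subseteq[n]\times[w]$ be the set of pairs $(a,s(\sigma,a))$ over the heavy moves of $\omega$. Finally, define
$$\varphi_s=\big(d^2Me^{\varepsilon(s-w)}\big)^s,\qquad\Phi(X)=\sum_{(a,s)\in X}\varphi_s,\qquad g(\omega)=y(\omega)\cdot\mathbf 1\big[\Phi(X(\omega))\le10^{-4}\big].$$

> **Algorithm Sampler**
>
> 1. Choose $U\in[n]^T$ uniformly.
> 2. Put each pair of $[n]\times[w]$ in $S$ independently with probability $\rho$.
> 3. If $|S|>100wT$, halt and accept.
> 4. Probe every vertex that occurs in $U$ or in a pair of $S$.
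> 5. Compute $\displaystyle Z=\sum_{\omega:\ X(\omega)\subseteq S}\Pr[\omega\mid U]\ g(\omega)\ \rho^{-|X(\omega)|}$.
> 6. Reject with probability $\min\{Z,1\}$.

A run counted in Step 5 appends only probed vertices, so $Z$ can be computed by locality. The probes do not depend on $G$, and there are at most $101wT=O(we^{\varepsilon w}q)$ of them.

**Lemma 5.2.** *On every graph, the rejection probabilities of Sampler and of the original tester differ by at most $1/20$.*

The proof is in Appendix A.3. By the lemma, Sampler is correct with probability at least $0.7$, and the majority of three executions is correct with probability more than $3/4$. If the original tester never rejects $G$, then $Z=0$. This proves Theorem 5.1.

### 5.1 Constant Degree and Node Privacy

Under *node privacy*, two graphs are neighbors whenever all the edges on which they differ meet a single vertex. This is the notion used for dense graphs in [BNZ19].

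**Theorem 5.3.** *An $(\varepsilon,\delta)$-differentially oblivious $\gamma$-tester with $q$ probes yields a perfectly oblivious one with*

1. *$O(e^{2\varepsilon d}q)$ probes, if $\delta\le e^{-2\varepsilon d}/(200dn)$;*
2. *$O(dq)$ probes, if it satisfies node privacy and $\delta\le e^{-2\varepsilon}/(200n)$.*

*Proof.* If $q(d+1)>n/2$, read the entire graph. Otherwise, for the first item, drop the condition $s(\sigma,a)\le w$ from $\kappa$, declare every vertex light, and take $K=4e^{2\varepsilon d}$. Probe $U$, perform one run $\omega$, and reject with probability $y(\omega)$.

Couple the run with the trace as at the start of Appendix A.3. By Lemma 4.1 with $J=d$, it fails with probability at most $1/100$. It runs out of time with probability at most $1/100$. A majority of three executions restores the success probability.

Under node privacy, all edges at $a$ can be deleted in one step in the proof of Lemma 4.1. The lemma then holds for the sum over all pairs $(\sigma,a)$, with $j$, $J$, and $d$ replaced by $1$. Make the same replacement in $\kappa$ and $K$. ∎

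## References

- [AL88] M. Aizenman and J. Lebowitz. Metastability effects in bootstrap percolation. *J. Phys. A*, 1988.
- [BNZ19] A. Beimel, K. Nissim, and M. Zaheri. Exploring differential obliviousness. *APPROX/RANDOM*, 2019.
- [CCMS19] T.-H. H. Chan, K.-M. Chung, B. Maggs, and E. Shi. Foundations of differentially oblivious algorithms. *SODA*, 2019.
- [DGL21] M. Dall'Agnol, T. Gur, and O. Lachish. A structural theorem for local algorithms with applications to coding, testing, and verification. arXiv:2010.04985.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- [DT25] C. Dwork and P. Tankala. Efficient and private property testing via indistinguishability. arXiv:2511.03653.
- [FGMS26] H. Fichtenberger, A. Gentle, T. Mukherjee, and S. Sen. Private graph property testing. arXiv:2609.14394.
- [FLV15] E. Fischer, O. Lachish, and Y. Vasudev. Trading query complexity for sample-based testing and multi-testing scalability. *FOCS*, 2015.
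- [GHL26] Z. Guo, C. Hong, and Z. Li. Differentially oblivious priority queues with sublogarithmic cost. arXiv:2611.04776.
- [GO96] O. Goldreich and R. Ostrovsky. Software protection and simulation on oblivious RAMs. *J. ACM*, 1996.
- [GR02] O. Goldreich and D. Ron. Property testing in bounded degree graphs. *Algorithmica*, 2002.
- [GT03] O. Goldreich and L. Trevisan. Three theorems regarding testing graph properties. *Random Struct. Algorithms*, 2003.
- [HT52] D. Horvitz and D. Thompson. A generalization of sampling without replacement from a finite universe. *JASA*, 1952.
- [MNSZ22] E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik. A second moment proof of the spread lemma. Preprint, 2022.
- [NRS07] K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. *STOC*, 2007.
- [PY19] G. Persiano and K. Yeo. Lower bounds for differentially private RAMs. *EUROCRYPT*, 2019.
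- [RS06] S. Raskhodnikova and A. Smith. A note on adaptivity in testing properties of bounded degree graphs. *ECCC*, 2006.

## A Missing Proofs

### A.1 Proof of Lemma 2.2

Fix the coins, including the relabeling. On two graphs that agree on the lists of $\sigma$, the executions coincide until a vertex outside $\sigma$ has been requested. This gives locality.

Random relabeling implies $\mu_{\tau G}(\tau\sigma)=\mu_G(\sigma)$ for every permutation $\tau$. Let $\tau$ exchange $a$ and $a'$. Neither vertex occurs in $\sigma$ or in its lists, so $\tau G$ and $G$ agree on those lists. Hence
$$\mu_G(\sigma a)=\mu_{\tau G}(\sigma a')=\mu_G(\sigma a').$$
There are at least $n-q(d+1)$ such vertices $a'$, and their values sum to at most $\mu_G(\sigma)$. ∎

### A.2 Proof of the Correctness and Privacy of Algorithm Cascade

The bound on probes is enforced by Step 2(b). Call the process without that step *unrestricted*. Theorem 3.1 follows from Lemmas A.1 and A.3.

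**Lemma A.1.** *Cascade is $(\varepsilon,0)$-differentially oblivious.*

*Proof.* The access pattern is a function of the sequence of sets selected by the unrestricted process. Fix such a sequence. Its probability is a product with one factor, $r_t(j)$ or $1-r_t(j)$, for each round and each vertex not selected earlier.

Add an edge to the graph. A factor changes only if it belongs to an endpoint whose other endpoint was selected in an earlier round. This can hold for only one endpoint $v$, and each of its counts $j$ increases by at most one.

The vertex $v$ has at most one factor of the form $r_t(j)$, and it is multiplied by a number in $[1,e^\varepsilon]$. The factors $1-r_t(j)$ do not increase. Those with $t\le R$ are together multiplied by at least $1-R\theta=e^{-\varepsilon/2}$. The one with $t=R+1$ is multiplied by at least $e^{-\varepsilon/2}$. So the overall ratio lies in $[e^{-\varepsilon},e^\varepsilon]$. ∎

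**Claim A.2.** *Every legal $F$ has $\pi(F)\ge2^w/n$.*

*Proof.* Use independent uniform variables $\xi_{v,t}\in[0,1]$, selecting an unprobed $v$ in round $t$ if $\xi_{v,t}\le r_t(j)$. Let $v_1,\dots,v_R$ be the core, and suppose $\xi_{v_t,t}\le r_t(t-1)$ for all $t\le R$. Since the rates increase with $j$, induction shows that $v_t$ is probed by the end of round $t$.

This event has probability $\prod_{j=0}^{R-1}\min\{\theta,pe^{\varepsilon j}\}$. Put $x_j=e^{-\varepsilon(w-j)_+}$. Factor $j$ is always at least $\theta x_j$, and for $j<w/2$ it equals $x_j\ln^4n$. Also
$$\prod_jx_j=e^{-\varepsilon w(w+1)/2}\ge e^{-3\varepsilon w/2}/n.$$
Since $\theta=\Theta(1/\sqrt{\ln n})$, the event has probability at least
$$\big(\theta^3e^{-3\varepsilon/2}\ln^2n\big)^w/n\ \ge\ 4^w/n .$$

Given this event, each remaining vertex has $j\ge3w$ in the last round, and is missed with probability at most $e^{-\varepsilon w/2}$. All of them are selected with probability at least $1-be^{-\varepsilon w/2}\ge1/2$. ∎

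**Lemma A.3.** *Cascade is a $\frac1{16}$-tester for $\mathcal P$.*

*Proof.* Let $k\le L$ be the number of legal components of $G$. In the unrestricted process, distinct components evolve independently. So $\mathbb E Y=k$ and, by Claim A.2,
$$\operatorname{Var}Y\le Ln/2^w=o(L^2).$$
Thus $|Y-k|\le L/100$ with probability $1-o(1)$.

Rewiring the vertices outside legal components produces a member of $\mathcal P$. Hence, if $G$ is $\frac1{16}$-far, then $n-kb\ge n/16$ and $k\le(15/16+o(1))L$. The algorithm then rejects with probability $1-o(1)$, since Step 2(b) can only add rejections.

If $G\in\mathcal P$, then $k=L$, and it remains to consider Step 2(b). Every component has at most $b$ vertices. Until one of them is selected, all their rates are at most $p$. So a given component is ever touched with probability at most $b(R+1)p$. The expected number of selected vertices is therefore at most $nb(R+1)p=Q/100$, and Step 2(b) rejects with probability at most $1/100$. ∎

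### A.3 Proof of the Correctness of Algorithm Sampler

We first couple a run on uniform $U$ with the trace. The vertex $u_i$ is independent of the run before time $i$. So at each time before it stops, the run is *active* with probability exactly $1/K$. When active, it appends $a$ with probability $\kappa(a\mid\sigma)$, and fails with the remaining probability.

Since $\kappa(a\mid\sigma)\le\mu_G(\sigma a)/\mu_G(\sigma)$, we may let the run follow the trace. At an active time it takes the trace's next vertex $a$ with probability $\kappa(a\mid\sigma)\mu_G(\sigma)/\mu_G(\sigma a)$, and otherwise fails. Its sequence is then always a prefix of the trace. The expected time for $q$ active steps is $Kq$, so it runs out of time with probability at most $1/100$.

**Claim A.4.** *Over uniform $U$ and a random run, $\mathbb E g$ is within $1/100+o(1)$ of the tester's rejection probability.*

*Proof.* Failure at a step with $s(\sigma,a)>w$ has probability $o(1)$, by Lemma 4.3. Failure at any other step has probability at most $2nde^{2\varepsilon w}\delta=o(1)$, by Lemma 4.1. By the coupling and Markov's inequality, it suffices to show that $\mathbb E\,\Phi(X)=o(1)$.

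Each $(a,s)\in X$ has $w/2<s\le w$. It gives a connected set of size $s$ that is closed in the trace and has last vertex $a$. Distinct pairs give distinct sets. Using Lemma 4.2 and $n\le e^{\varepsilon w^2/2}$,
$$\mathbb E\,\Phi(X)\le\sum_{w/2<s\le w}nd^{2s}f_s\varphi_s\le\sum_{w/2<s\le w}\Big(\frac{2wM}{\ln^2n}\Big)^se^{\varepsilon(w-s)(w-3s)/2}+nw(d^4M)^w\delta' .$$
In this range $(w-s)(w-3s)\le0$, and $2wM/\ln^2n=o(1)$. The last term is $n^{1+o(1)}\delta=o(1)$. ∎

Call $U$ *typical* if no vertex occurs in it more than $M$ times. Since $T\le n$, it is atypical with probability at most $n/M!=o(1)$.

**Claim A.5.** *Fix a typical $U$ and a set $X\subseteq[n]\times[w]$. Let $X'=X(\omega')$ for a random run $\omega'$ on $U$. Then*
$$\mathbb E\,\rho^{-|X\cap X'|}\le e^{\Phi(X)}.$$

*Proof.* For a vertex set $W$, let $e(W)$ be the number of edges inside $W$, and let $h(W)$ be the number of its vertices appended by heavy moves of $\omega'$. We first show that
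$$\mathbb E\big[\mathbf 1[W\text{ is closed in }\omega']\,\rho^{-h(W)}\big]\le e^{2\varepsilon e(W)}\big(Me^{-\varepsilon w}\big)^{|W|}. \tag{2}$$

Specify for each $v\in W$ the time $i$ at which it is appended and the type of the move. If $W$ is closed, this specification determines the number $j_v$ of earlier neighbors of $v$, and $\sum_vj_v=e(W)$. Given any past, the specified move with this value of $j_v$ has probability at most
$$\frac{2e^{2\varepsilon j_v}}{K}\,\mathbf 1[u_i=v]\quad\text{if light},\qquad\frac{2e^{2\varepsilon j_v}}{Kn}\quad\text{if heavy}.$$
Multiply these bounds in time order, include a factor $1/\rho$ for each heavy move, and sum over the specifications. The result is at most
$$e^{2\varepsilon e(W)}\Big(\frac{2M}{K}+\frac{2T}{Kn\rho}\Big)^{|W|}=e^{2\varepsilon e(W)}\Big(\frac{2(M+1)}K\Big)^{|W|},$$
which proves (2).

For each $(a,s)\in X\cap X'$, consider the cluster of $a$ at the moment it is appended. Any two of these sets are either nested, or disjoint with no edge between them. The union $W$ of the maximal ones is closed, and $h(W)\ge|X\cap X'|$. Since $\rho\le1$,
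$$\rho^{-|X\cap X'|}\le\sum_{B\subseteq X}\ \sum_{(W_{a,s})_{(a,s)\in B}}\mathbf 1[W\text{ is closed in }\omega']\,\rho^{-h(W)} .$$
The inner sum is over families of connected sets with $a\in W_{a,s}$ and $|W_{a,s}|=s$ that are pairwise disjoint and have no edges between them. Here $W$ is their union, and the empty family contributes $1$.

For such a family, $2e(W)\le\sum_{(a,s)\in B}s^2$. Each $W_{a,s}$ has at most $d^{2s}$ choices. By (2), the expectation is at most
$$\sum_{B\subseteq X}\prod_{(a,s)\in B}\varphi_s=\prod_{(a,s)\in X}(1+\varphi_s)\le e^{\Phi(X)}.\qquad∎$$

*Proof of Lemma 5.2.* Since $\mathbb E|S|=wT$, Step 3 changes the rejection probability by at most $1/100$. We analyze the algorithm without it.

Fix a typical $U$ and let $z=\mathbb E[g\mid U]\in[0,1]$. As $\Pr_S[X\subseteq S]=\rho^{|X|}$, we have $\mathbb E_SZ=z$. For two independent runs $\omega,\omega'$ on $U$,
$$\operatorname{Var}_SZ=\mathbb E\Big[g(\omega)g(\omega')\big(\rho^{-|X(\omega)\cap X(\omega')|}-1\big)\Big].$$
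The last factor is nonnegative, $g\le1$, and $g(\omega)=0$ unless $\Phi(X(\omega))\le10^{-4}$. By Claim A.5, the variance is at most $e^{10^{-4}}-1$. Hence
$$\big|\mathbb E_S\min\{Z,1\}-z\big|\le\mathbb E_S|Z-z|\le0.011 .$$
Average over $U$ and apply Claim A.4. The total error is at most $0.01+0.011+0.01+o(1)<1/20$. ∎
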